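# Exact Length-Restricted 2-Means under Dynamic Time Warping: Counting the Optimal Alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A candidate mean with $\ell$ vertices determines optimal warpings to all sequences of a data set. We ask how many different tuples of warpings arise in this way. We study Dynamic Time Warping with squared Euclidean distances on $n$ sequences of at most $m$ points in $\mathbb R^d$, where $d$ and $\ell$ are fixed. We show that only $O((nm)^{d\ell+\varepsilon})$ tuples are uniquely optimal for some candidate. This gives a randomized algorithm that computes an optimal mean with at most $\ell$ vertices in expected time $O((nm)^{d\ell+\varepsilon})$ on a real RAM. In earlier bounds for this problem, the exponent of $m$ was at least of order $d\ell^2$. For every $d\ge1$ and $\ell\ge6$, the exponent $d\ell$ is optimal in terms of the input size $nm$. For the number of tuples this holds unconditionally, and for the running time it holds under the Strong Exponential Time Hypothesis. We also give applications to clustering, to the DBA heuristic and to the VC dimension of DTW balls.

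## 1 Introduction

Dynamic Time Warping (DTW) compares two point sequences by pairing their vertices monotonically and adding up the costs of the pairs. Such a pairing is called a warping, and the distance is determined by a cheapest one. A common way to summarize a set of sequences is by a *2-mean*, a sequence that minimizes the sum of squared DTW distances to the set. Finding one is NP-hard [8]. Buchin, Driemel, van Greevenbroek, Psarros and Rohde [7] showed that the problem can be solved in polynomial time in $\mathbb R^d$ if $d$ is fixed and the mean may have only a constant number $\ell$ of vertices.

Their algorithm rests on the fact that the mean is easy to compute once its warpings to all input sequences are known. We call such a tuple of warpings an *alignment*. There are exponentially many alignments, but most are not optimal for any candidate mean. To find those that matter, the algorithm cuts the space of candidates along one surface for every two warpings of the same input sequence. This decomposition is very large, since almost everywhere its surfaces compare two warpings of which neither is optimal.

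In this work we ask how many alignments really matter. A natural benchmark is $\ell$-means clustering of the $nm$ input vertices, which ignores their order. There, only $O((nm)^{d\ell})$ partitions matter [18]. It is not clear that DTW should meet this benchmark. The nearest center of a vertex is decided by a few comparisons, whereas its partner in an optimal warping depends on the whole sequence. We show that DTW does meet the benchmark, up to an arbitrarily small loss in the exponent, and that for $\ell\ge6$ the exponent cannot be lowered.

### 1.1 Related Work

The exact algorithm of Buchin et al. [7] was stated with running time $(nm)^{2^{O(d\ell)}}$. The sharper bound $O(n^{2d\ell}m^{8d\ell^2})$ is quoted for it in [6]. Brüning, Driemel, Ergür and Röglin [6] bound the number of cells of essentially the same decomposition by $O(n^{d\ell}m^{2d\ell(\ell-1)})$. They deduce this bound for the number of iterations of the DTW Barycenter Averaging (DBA) heuristic [21]. Brüning, Cheng, Driemel and Huang [5] use one polynomial per warping to bound the VC dimension of DTW balls by $O(d\ell^2\log m)$. The dynamic program of Brill et al. [4] is exponential in $n$. The hardness results of Bulteau, Froese and Niedermeier [8] concern means of unbounded complexity.

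An optimal warping is a shortest path whose weights depend on $d\ell$ parameters. For general upper bounds on parametric shortest paths, see Gusfield [14] and, for several parameters, Chillara, Gajjar and Raja [10]. In general these bounds cannot be polynomial, even for planar graphs and one parameter [13]. We work with $(\min,+)$-formulas instead. For one parameter and affine leaves, Hrubeš and Yehudayoff [16] relate the number of optimal solutions to the formula size. Formulas of depth one and two correspond to lower envelopes [22] and their overlays [2, 19]. We need depth of order $\ell$, with no loss in the exponent from one level to the next.

Our conditional lower bound is related to norm maximization over zonotopes, which is W[1]-hard in the dimension [11, 12]. That problem also plays a quadratic function against a sum of absolute values.

### 1.2 Overview of Results

All results concern squared Euclidean distances and fixed $d\ge1$, $\ell\ge2$ and $\varepsilon>0$.

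In Section 2 we prove that $O((nm)^{d\ell+\varepsilon})$ alignments are uniquely optimal for some candidate, and we compute an optimal restricted 2-mean within the same expected time. We write the cost function as a $(\min,+)$-formula of constant depth and near-linear size. We then partition the space into $O(r^{d\ell})$ cells such that, on each cell, a suitable measure of the formula shrinks by a factor $\Omega(r)$.

In Section 3 we prove lower bounds. For $\ell\ge6$, there can be $\Omega(n^{d\ell})$ uniquely optimal alignments already when $m$ is a constant. On such inputs, the Strong Exponential Time Hypothesis (SETH) rules out running time $O(n^{d\ell-\varepsilon})$. For long sequences and every $\ell\ge2$, we construct $\Omega((nm)^{d(\ell-1)})$ uniquely optimal alignments.

In Section 4 we solve the corresponding clustering problem with a fixed number $k$ of centers exactly, in expected time $O((nm)^{kd\ell+\varepsilon})$. We also show that DBA with lexicographic tie-breaking stops after $O((nm)^{d\ell+\varepsilon})$ iterations, and that DTW balls have VC dimension at most $(d\ell+1+\varepsilon)\log_2m+O(1)$.

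### 1.3 Preliminaries

We write $[n]=\{1,\dots,n\}$. The *complexity* $|\tau|$ of a point sequence $\tau$ is its number of vertices. We identify $(\mathbb R^d)^\ell$ with $\mathbb R^{d\ell}$. Hidden constants may depend on $d$, $\ell$ and $\varepsilon$. As in [1], our algorithms run on a real RAM in which operations on semialgebraic sets of constant complexity take constant time.

**Definition 1.** A *warping* between $c=(c_1,\dots,c_\ell)$ and $\tau=(x_1,\dots,x_m)$ is a sequence $W$ of index pairs that leads from $(1,1)$ to $(\ell,m)$ in steps $(0,1)$, $(1,0)$ and $(1,1)$. Its cost is $f_W(c)=\sum_{(j,k)\in W}\|c_j-x_k\|^2$, and $\operatorname{dtw}(c,\tau)^2=\min_Wf_W(c)$.

**Definition 2.** Given $T=\{\tau_1,\dots,\tau_n\}\subset(\mathbb R^d)^{\le m}$, the *restricted 2-mean problem* asks for a sequence $c\in(\mathbb R^d)^{\le\ell}$ that minimizes $\operatorname{cost}(T,c)=\sum_i\operatorname{dtw}(c,\tau_i)^2$.

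**Definition 3 (alignments).** An *alignment* of $T$ is a tuple $A=(W_1,\dots,W_n)$, where $W_i$ is a warping between a sequence of complexity $\ell$ and $\tau_i$. Its cost is $f_A=\sum_if_{W_i}$. It is *essential* if there is a $c\in(\mathbb R^d)^\ell$ with $f_A(c)<f_{A'}(c)$ for all $A'\ne A$.

Thus $\operatorname{cost}(T,c)=\min_Af_A(c)$ for $|c|=\ell$.

SETH [17] states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT with $\nu$ variables has no randomized algorithm with running time $O(2^{(1-\varepsilon)\nu})$.

## 2 Exact Computation of a Restricted 2-Mean

The goal of this section is the following theorem.

**Theorem 4.** *Fix $d\ge1$, $\ell\ge2$ and $\varepsilon>0$. A set $T\subset(\mathbb R^d)^{\le m}$ of $n$ point sequences has $O((nm)^{d\ell+\varepsilon})$ essential alignments. An optimal restricted 2-mean of $T$ can be computed in expected time $O((nm)^{d\ell+\varepsilon})$.*

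### 2.1 The Cost as a Shallow Formula

**Definition 5 (formulas).** A *formula* $F$ is a rooted tree whose leaves are polynomials on $\mathbb R^D$ and whose inner nodes, the *gates*, are labeled $\min$ or $+$. Its size $|F|$ is its number of nodes. A *term* is obtained by starting at the root and following one child of each $\min$-gate and all children of each $+$-gate. The polynomial of a term is the sum of the leaves reached. A term is *essential* if at some point its polynomial is smaller than those of all other terms.

The function computed by $F$ is the pointwise minimum of its terms. The next lemma splits a warping at the highest node of a binary tree that separates its transitions between vertices of $c$. Its proof is in Appendix A.1.

**Lemma 6.** *Given $\tau\in(\mathbb R^d)^{\le m}$, one can construct a formula in the $d\ell$ coordinates of $c$ whose terms correspond bijectively to the warpings $W$ between $c$ and $\tau$, with polynomials $f_W$. Its leaves have degree at most two, its depth is at most $2\ell$, and its size and construction time are $O(m\log^{\ell-2}m)$.*

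Theorem 4 then follows from a general statement on formulas.

**Theorem 7.** *Fix $D\ge2$, $b$, $h$ and $\varepsilon>0$. Let $F$ be a formula of depth at most $h$ whose leaves are polynomials of degree at most $b$ on $\mathbb R^D$. There is a set of $O(|F|^{D+\varepsilon})$ terms that contains all essential terms and whose pointwise minimum is $F$. The polynomials of such a set can be computed in expected time $O(|F|^{D+\varepsilon})$.*

**Proof of Theorem 4.** Join the $n$ formulas from Lemma 6 by a $+$-gate. The terms of the result are the alignments of $T$. Theorem 7, applied with a smaller $\varepsilon$ to absorb the logarithms, gives the first claim.

It also lists polynomials $f_A$ whose minimum is $\operatorname{cost}(T,\cdot)$ on $(\mathbb R^d)^\ell$. Each is a strictly convex quadratic in $d\ell$ variables and can be minimized in constant time. The minimizer with the smallest value is optimal among the sequences of complexity $\ell$. We repeat this for the complexities $2,\dots,\ell-1$. For complexity one, the centroid of all vertices is optimal. ∎

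### 2.2 Choosing the Comparisons

We prove Theorem 7 by restricting the formula to the cells of a partition and showing that it shrinks. The idea of shrinking a formula by restrictions comes from Boolean complexity [23]. We use two standard tools. The first is due to Guth [15], with an algorithm by Agarwal, Aronov, Ezra and Zahl [1].

An *$r$-cell* is a connected component of $\{P\ne0\}\subseteq\mathbb R^D$ for a nonzero polynomial $P$ of degree at most $r$. It is a semialgebraic set whose complexity is bounded in terms of $r$ and $D$ [3].

**Theorem 8 ([1, 15]).** *There is a constant $C=C(D,b)\ge1$ such that the following holds for every fixed $r$. Given $M$ nonzero polynomials of degree at most $b$ on $\mathbb R^D$, with repetitions allowed, one can compute in expected time $O(M)$ a nonzero polynomial of degree at most $r$ that has at most $Cr^D$ cells, each of which meets at most $CM/r$ of the $M$ zero sets.*

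The second tool is a form of Matoušek's partition theorem [20], derived in Appendix A.1. A set $X$ *splits* a class if it contains some but not all of its elements.

**Lemma 9.** *For fixed $E$, $t$ and $\delta>0$ there is a $\kappa>0$ with the following property. Every finite $G\subset\mathbb R^E$ can be partitioned, in time $O(|G|\log|G|)$, into classes of at least $\kappa|G|$ points such that, for every semialgebraic set $X$ of complexity at most $t$, the classes split by $X$ contain at most $\delta|G|$ points in total.*

Let $G$ be a set of $\lambda$ polynomials, to be thought of as the leaf children of a $\min$-gate, and let $\sigma$ be an $r$-cell. We write $f\prec_\sigma g$ if $f<g$ throughout $\sigma$. We say that $f$ and $g$ *meet* in $\sigma$ if they agree at some point of $\sigma$. As $\sigma$ is connected, two polynomials that are incomparable under $\prec_\sigma$ meet in $\sigma$. The minimal elements of $G$ under $\prec_\sigma$ are the *survivors*, and $\lambda^\sigma$ denotes their number.

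Any two survivors meet. Applying Theorem 8 to all differences $f-g$ therefore gives $\lambda^\sigma\le1+O(\lambda/\sqrt r)$, which would lead to the exponent $2D$. We need a decrease by a factor of order $r$, and we obtain it by weighting the pairs. For an integer $\Lambda\ge1$, define
$$\varphi(\lambda)=\lambda\cdot\min(\lambda-1,\Lambda).$$
On the nonnegative integers we have $\varphi(0)=\varphi(1)=0$ and $0\le\varphi(\lambda+1)-\varphi(\lambda)\le2\Lambda$.

**Lemma 10.** *For fixed $D$, $b$ and an integer $r\ge2$, there is a $\Lambda$ with the following property. Given a set $G$ of $\lambda\ge2$ polynomials of degree at most $b$, one can compute in time $O(\lambda^2)$ a probability distribution $\pi$ on pairs of distinct elements of $G$ such that every $r$-cell $\sigma$ satisfies*
$$\varphi(\lambda^\sigma)\le\varphi(\lambda)\Big(\Pr_{(f,g)\sim\pi}[f,g\text{ meet in }\sigma]+\frac4r\Big).$$

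**Proof.** If $\lambda\le\Lambda+1$, then $\varphi$ counts ordered pairs, and the uniform distribution works. Let $\lambda>\Lambda+1$. Since $\varphi(\lambda)=\Lambda\lambda$ and $\varphi(\lambda^\sigma)\le\Lambda\lambda^\sigma$, it suffices to bound $\lambda^\sigma/\lambda$ by the expression in parentheses.

Identify polynomials with their coefficient vectors. By quantifier elimination [3], the relation $\prec_\sigma$ is semialgebraic, with complexity bounded in terms of $D$, $b$ and $r$. Let
$$\operatorname{rank}_\sigma(g)=|\{f\in G:f\prec_\sigma g\}|/\lambda.$$
We construct constants $1=\kappa_0>\kappa_1>\dots>\kappa_r>0$, which depend only on $D$, $b$ and $r$, and partitions $\Pi_1,\dots,\Pi_r$ of $G$, which do not depend on $\sigma$.

Given $\kappa_{i-1}$, apply Lemma 9 with $\delta=\kappa_{i-1}/2$ for the sets $\{f:f\prec_\sigma g\}$. Let $N_i$ contain one element of each class, so $N_i$ has constant size. If $\operatorname{rank}_\sigma(g)\ge\kappa_{i-1}$, then $\{f:f\prec_\sigma g\}$ contains an entire class, and hence an element of $N_i$. Therefore the set
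$$X_i(\sigma)=\{g:f\prec_\sigma g\text{ for some }f\in N_i\}$$
contains every $g$ of rank at least $\kappa_{i-1}$. It contains no survivor, and it is semialgebraic of constant complexity.

A second application of Lemma 9 gives a partition $\Pi_i$ such that, for every $\sigma$, the classes split by $X_i(\sigma)$ contain at most $\lambda/r$ elements. Choose the constant $\kappa_i<\kappa_{i-1}$ so small that every class of $\Pi_i$ has at least $r\kappa_i\lambda$ elements. Finally, put $\Lambda=\lceil1/\kappa_r\rceil$, so that $r\kappa_i\lambda\ge2$ for all $i$.

To draw from $\pi$, choose $i\in[r]$ and $g\in G$ uniformly and independently. Then choose $f$ uniformly among the other elements of the class of $g$ in $\Pi_i$. By symmetry, $f$ is uniform in $G$, so it is a survivor with probability $\lambda^\sigma/\lambda$. If $f$ is a survivor and does not meet $g$ in $\sigma$, then $f\prec_\sigma g$. We split this event into three cases.

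1. $\operatorname{rank}_\sigma(g)\ge\kappa_{i-1}$. Then $X_i(\sigma)$ contains $g$ but not $f$, so it splits the class of $g$. This has probability at most $1/r$.
2. $\kappa_i\le\operatorname{rank}_\sigma(g)<\kappa_{i-1}$. For each $g$ this holds for at most one $i$, so it has probability at most $1/r$.
3. $\operatorname{rank}_\sigma(g)<\kappa_i$. Given $i$ and $g$, there are at least $r\kappa_i\lambda/2$ choices for $f$. Fewer than $\kappa_i\lambda$ of them satisfy $f\prec_\sigma g$. This has probability at most $2/r$.

The three bounds add up to $4/r$. ∎

### 2.3 Expanding a Formula

Let $C$ be the constant of Theorem 8 and put $C_1=2C+5$. Fix an integer $r>C_1$ with $Cr^D\le(r/C_1)^{D+\varepsilon}$. Take $\Lambda$ from Lemma 10 and put $\omega=\Lambda r$.

#### 2.3.1 Algorithm

To *reduce* a formula, we apply the following rules from the bottom up, in time $O(|F|^2)$.

- Of several equal leaf children of a $\min$-gate, keep one.
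- Replace the leaf children of a $+$-gate, if there are any, by a single leaf that holds their sum.
- Replace a gate whose only child is a leaf by that leaf.

For a $\min$-gate $v$, let $\lambda_v$ be its number of leaf children. We call $v$ a *fork* if $\lambda_v\ge2$. The *potential* of a reduced formula is
$$\Phi(F)=\sum_{\min\text{-gates }v}\omega^{\operatorname{depth}(v)}\varphi(\lambda_v).$$
Deep gates have large weights so that they can pay for the new leaves that appear when they collapse.

> **Algorithm 1.** $\mathrm{Expand}(F)$, for a reduced formula $F$
>
> 1. If $F$ is a leaf, report its polynomial and return.
> 2. For each fork $v$, compute the distribution $\pi_v$ of Lemma 10 for its leaf children.
> 3. Let $\pi$ be the mixture of the $\pi_v$ with weights $\omega^{\operatorname{depth}(v)}\varphi(\lambda_v)/\Phi(F)$. Let $M$ be the size of its support.
> 4. Apply Theorem 8 to the family that has $\lceil M\pi(f,g)\rceil$ copies of $f-g$ for each pair $(f,g)$.
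> 5. For each resulting cell $\sigma$, obtain $F_\sigma$ from $F$ as follows. At every $\min$-gate, delete the leaf children that are not survivors among the leaf children of that gate. Then reduce, and call $\mathrm{Expand}(F_\sigma)$.

The recursive call treats $F_\sigma$ as a formula on all of $\mathbb R^D$. The cell $\sigma$ is forgotten, so the geometry does not become more complicated as the recursion proceeds.

#### 2.3.2 Analysis

In a reduced formula, a gate all of whose children are leaves must be a fork. Hence the subtree of every gate contains a fork, and the number of gates is at most $h$ times the number of forks. A gate that is not a fork has at most one leaf child. A fork $v$ has $\lambda_v\le\varphi(\lambda_v)\le\Lambda\lambda_v$. It follows that $|F|=\Theta(\Phi(F)+1)$, and that $\Phi(F)\ge2$ unless $F$ is a leaf.

**Lemma 11.** *In Step 5, $\Phi(F_\sigma)\le(C_1/r)\,\Phi(F)$.*

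**Proof.** The family in Step 4 has at most $2M$ members. They are nonzero because $F$ is reduced. By Theorem 8, a pair drawn from $\pi$ meets in $\sigma$ with probability at most $2C/r$. Summing Lemma 10 over the forks gives
$$\sum_v\omega^{\operatorname{depth}(v)}\varphi(\lambda_v^\sigma)\le\frac{2C+4}{r}\,\Phi(F).$$

It remains to account for the reduction. A $\min$-gate $v$ that is still present in $F_\sigma$ has kept its depth. It gains at most one leaf child for each gate child $x$ that has collapsed to a leaf. Each such $x$ increases the potential by at most $2\Lambda\omega^{\operatorname{depth}(v)}$.

In $F$, the subtree of $x$ contains a fork, which contributes at least $2\omega^{\operatorname{depth}(v)+1}$ to $\Phi(F)$. The subtrees of all these gates $x$ are disjoint, because each of them disappears while its parent remains. The total increase is thus at most $(\Lambda/\omega)\Phi(F)=\Phi(F)/r$. ∎

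**Proof of Theorem 7.** We reduce $F$ and run Algorithm 1. Reducing preserves the computed function and all essential terms. Indeed, the last two rules induce bijections on the terms, and the first discards only terms whose polynomial is shared by another term.

The terms of $F_\sigma$ are terms of $F$. A term that is minimal at a point $y\in\sigma$ uses no leaf that fails to survive, since passing to a smaller sibling would lower its value at $y$. Hence $F_\sigma\ge F$ everywhere, with equality on $\sigma$. The cells have a dense union and all functions are continuous, so $F=\min_\sigma F_\sigma$ on $\mathbb R^D$. An essential term is the unique minimum on an open set, and this set meets some cell $\sigma$. The term is then an essential term of $F_\sigma$. By induction, the reported terms have both required properties.

Level $i$ of the recursion has at most $(Cr^D)^i$ calls. By Lemma 11, each has potential at most $(C_1/r)^i\Phi(F)$. The recursion therefore has depth at most $1+\log_{r/C_1}\Phi(F)$, and by the choice of $r$ it has $O(|F|^{D+\varepsilon})$ calls.

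A call on level $i$ takes expected time $O(1+(C_1/r)^{2i}\Phi(F)^2)$. Since $D\ge2$, the resulting bounds for the levels grow geometrically. Their sum is dominated by the last level, for which the bound is $O(|F|^{D+\varepsilon})$. ∎

## 3 Lower Bounds

We now show that the exponent in Theorem 4 is optimal for $\ell\ge6$. In this section $D=d\ell$.

**Theorem 12.** *Fix $d\ge1$.*

1. *For every fixed $\ell\ge6$ there is a constant $m_0$ such that $n$ sequences of complexity $m_0$ can have $\Omega(n^{d\ell})$ essential alignments.*
2. *For every fixed $\ell\ge2$ and all $n\ge d$ and $m\ge2\ell$, there are $n$ sequences of complexity at most $m$ with $\Omega((nm)^{d(\ell-1)})$ essential alignments.*

**Theorem 13.** *Fix $d\ge1$ and $\ell\ge6$, and assume SETH. There is a constant $m_0$ such that, for every $\varepsilon>0$, no algorithm computes an optimal restricted 2-mean of $n$ sequences from $(\mathbb Z^d)^{\le m_0}$ with $O(n^{d\ell-\varepsilon})$ bit operations. This holds even if all coordinates have $O(\log n)$ bits.*

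The proofs of Theorem 12 and of the next two lemmas are in Appendix A.2.

### 3.1 Sequences with Two Competing Warpings

To reach the exponent $d\ell$, we use short sequences whose optimal warping depends on all $d\ell$ coordinates at once. The boundary between the two competing warpings of such a sequence is curved. We arrange that the curvature is the same for all these sequences, so that a single change of coordinates removes it. For $y=(y_1,\dots,y_\ell)\in(\mathbb R^d)^\ell$, let
$$Q(y)=\|y_1\|^2-\|y_\ell\|^2,\qquad Q^+(y)=\|y_1\|^2+\|y_\ell\|^2.$$

**Lemma 14.** *Let $\ell\ge6$. There are constants $s,m_0,\delta>0$ and a sequence $c^0\in(\mathbb Q^d)^\ell$, whose consecutive vertices are distinct, with the following property. For every affine function $\alpha$ on $\mathbb R^D$ with coefficients in $[-\delta,\delta]$, one can compute with $O(1)$ arithmetic operations a sequence $\tau_\alpha$ of complexity $m_0$ and an affine function $\gamma_\alpha$ such that, for $\|y\|\le\delta$,*
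$$\operatorname{dtw}(c^0+y,\tau_\alpha)^2=\|y\|^2+\tfrac s2Q^+(y)+\gamma_\alpha(y)-\tfrac12\,|sQ(y)+\alpha(y)|.$$
*The coordinates of $\tau_\alpha$ and the coefficients of $\gamma_\alpha$ are $O(1)$.*

Many copies of one further sequence keep the mean near $c^0$ and cancel the linear parts of the functions $\gamma_\alpha$. We allow repeated sequences for now and make them distinct at the end.

**Lemma 15.** *Let $\alpha_1,\dots,\alpha_M$ be as in Lemma 14, and let $n/M$ exceed a suitable constant. One can extend $\tau_{\alpha_1},\dots,\tau_{\alpha_M}$ by $n-M$ copies of a sequence of complexity $\ell$ to an instance $T$, and compute a number $\gamma$, such that, for $\|y\|\le\delta$,*
$$\operatorname{cost}(T,c^0+y)=\gamma+n\|y\|^2+\tfrac{Ms}2Q^+(y)-\tfrac12\sum_{i=1}^M|sQ(y)+\alpha_i(y)|.$$
*Every optimal restricted 2-mean of $T$ has the form $c^0+y$ with $\|y\|=O(\sqrt{M/n})$.*

### 3.2 Reduction from Satisfiability

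Fix $q$ and consider a $q$-CNF formula with $\nu$ variables and no repeated clause. All estimates below are for sufficiently large $\nu$. Let $e^{(1)},\dots,e^{(D)}$ be the unit vectors of $\mathbb R^D$, and let $e^*$ be one of them that belongs to the second vertex. We write $a^*=\langle a,e^*\rangle$. Neither $Q$ nor $Q^+$ depends on this coordinate.

#### 3.2.1 Construction

**Clauses as linear forms.** We pack assignments into integer points by Chinese remaindering, a device also used in the SETH reduction of Chen [9]. Split the variables evenly into $D$ groups. Split each group into as few chunks of at most $w=\lceil2\log_2\nu\rceil$ variables as possible. Give each chunk its own prime from $(2^w,2^{w+1})$. There are enough of them by the prime number theorem. Let $i(p)$ be the group of the chunk with prime $p$, and let $U$ be the largest product of the primes of one group. Then $U=2^{\nu/D+o(\nu)}$.

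A point $x\in\mathbb Z^D$ encodes an assignment: the chunk with prime $p$ takes its values from the lowest bits of $x^{(i(p))}\bmod p$. Every assignment is encoded by a point of $\{0,\dots,U\}^D$.

For a clause, let $\Pi$ be the product of the at most $q$ primes of its chunks. Define its *direction* as
$$a=\Pi e^*+\sum_{p\mid\Pi}\frac\Pi p\,e^{(i(p))}.$$
Then $\langle a,x\rangle\equiv(\Pi/p)\,x^{(i(p))}\pmod p$ for each prime $p\mid\Pi$, and $\Pi/p$ is invertible modulo $p$. Hence there is a polynomial-time computable function $\chi_a:\mathbb Z\to\{0,1\}$ such that $\chi_a(\langle a,x\rangle)=1$ exactly if the assignment encoded by $x$ violates the clause.

Let $V_0=\{a\in\{-2,\dots,2\}^D:a^*=1\}$, and put $\chi_a=0$ for $a\in V_0$. Let $V$ be the family that consists of $V_0$ and one direction for each clause. All its members have $a^*\ge1$. Let $P=\nu^{O(1)}$ be an integer upper bound on $|V|$ and on all $\|a\|_1$.

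**Straightening the boundaries.** We use the parameters
$$\Gamma=2^{\lceil\sqrt\nu\rceil},\quad\eta=\frac1{U\Gamma^7},\quad\mu=U\Gamma^4,\quad M=\mu|V|,\quad n=\Gamma^5M,\quad\theta_a=\frac1{n\Gamma a^*}.$$
Every fixed power of $P$ is $o(\Gamma)$, and $n=2^{\nu/D+o(\nu)}$. Introduce the coordinates
$$z=y+s\Gamma Q(y)e^*,\qquad\text{so that}\qquad y=z-s\Gamma Q(z)e^*.$$
Let $Y=\{y:\|y\|\le\Gamma^{-2}\}$ and $I=[-2P\Gamma^{-2},2P\Gamma^{-2}]$. For $y\in Y$ we have $\|z\|\le2\Gamma^{-2}$, so $\langle a,z\rangle\in I$ for all $a\in V$.

For each $a\in V$ we will choose $\mu$ thresholds $t_{a,1},\dots,t_{a,\mu}\in I$. A threshold $t$ contributes the affine function $\alpha(y)=(\langle a,y\rangle-t)/(\Gamma a^*)$. Its coefficients lie in $[-\delta,\delta]$, and
$$sQ(y)+\alpha(y)=\frac{\langle a,z\rangle-t}{\Gamma a^*}.$$
Let $T$ be the instance of Lemma 15 for these $M$ functions. Its optimal means lie in $c^0+Y$, because $\sqrt{M/n}=\Gamma^{-5/2}$. For $y\in Y$,
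$$\frac{\operatorname{cost}(T,c^0+y)-\gamma}n=R(z)-\sum_{a\in V}\frac{\theta_a}2\sum_{i=1}^\mu|\langle a,z\rangle-t_{a,i}|,\tag{1}$$
where
$$R(z)=\|z\|^2+\frac s{2\Gamma^5}Q^+(z)-2s\Gamma z^*Q(z)+s^2\Gamma^2Q(z)^2.$$

**Splitting the smooth part.** We claim that there are univariate polynomials $h_a$ with
$$R(z)=\sum_{a\in V}h_a(\langle a,z\rangle),\qquad h_a'(0)=0,\qquad\frac2\Gamma\le h_a''\le O(1)\ \text{ on }I.\tag{2}$$
We use two properties of $V_0$.

First, the average of $\langle a,z\rangle^2$ over $V_0$ is $2\|z\|^2-(z^*)^2$, and $e^*\in V_0$. Hence $\|z\|^2=\sum_{a\in V_0}\beta_a\langle a,z\rangle^2$ with constants $\beta_a>0$.

Second, for $j\le4$ the powers $\langle a,z\rangle^j$ with $a\in V_0$ span the homogeneous polynomials of degree $j$. To see this, take a linear functional that vanishes on these powers and apply it to $\langle a,z\rangle^j$ for variable $a$. The result is a homogeneous polynomial in $a$ of degree at most four that vanishes on the grid $V_0$. The grid has five points along each axis of the hyperplane $a^*=1$, so the polynomial vanishes on that hyperplane, and hence identically. The functional is therefore zero on every monomial.

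Put $h_a(t)=t^2/\Gamma$ for the clause directions. After subtracting their contribution and $\|z\|^2$ from $R$, we are left with homogeneous parts of degrees $2$, $3$ and $4$. Their coefficients are $O(P^3/\Gamma)$, $O(\Gamma)$ and $O(\Gamma^2)$, respectively. Expanding them in fixed bases of powers gives, for $a\in V_0$,
$$h_a(t)=\big(\beta_a+O(P^3/\Gamma)\big)t^2+O(\Gamma)\,t^3+O(\Gamma^2)\,t^4.$$
On $I$ we have $h_a''=2\beta_a+o(1)$, which proves (2).

**Choosing the thresholds.** For $a\in V$ and an integer $k$ with $|k|\le PU$, we have $k\eta\in I$. Let $\rho_{a,k}$ be an integer multiple of $\theta_a$ closest to $h_a'(k\eta)$. Define
$$\psi_a(t)=\max_{|k|\le PU}\Big(h_a(k\eta)+\rho_{a,k}\,(t-k\eta)-\chi_a(k)\,\eta^2\Big).$$
This is an envelope of approximate tangents of $h_a$, in which the tangents at violating values have been lowered. Its slopes satisfy
$$|\rho_{a,k}|\le2|h_a'(k\eta)|=O(P\Gamma^{-7})\le\frac1{2P^2\Gamma^6}\le\frac{\mu\theta_a}2.$$

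The function $\frac{\theta_a}2\sum_i|t-t_{a,i}|$ has slope $\theta_a(j-\mu/2)$ wherever exactly $j$ thresholds lie to the left of $t$, and $\mu$ is even. We can therefore make it agree with $\psi_a$ on $I$ up to an additive constant. We place $j$ thresholds at each interior breakpoint where the slope of $\psi_a$ jumps by $j\theta_a$. We divide the remaining thresholds between the two ends of $I$ so that the first slope is correct.

With these thresholds and a known number $\gamma'$, equation (1) becomes
$$\frac{\operatorname{cost}(T,c^0+y)}n=\gamma'+H(z),\qquad H(z)=\sum_{a\in V}(h_a-\psi_a)(\langle a,z\rangle)\qquad(y\in Y).$$

#### 3.2.2 Analysis

**Lemma 16.** *Let $\Delta=\eta^2/\Gamma^4$. If the formula is satisfiable, then $H(z)\le0$ for some $y\in Y$. Otherwise $H(z)>\Delta$ for all $y\in Y$.*

**Proof.** Let $x\in\{0,\dots,U\}^D$ encode a satisfying assignment, and put $z=\eta x$. Then $\|z\|=O(\Gamma^{-7})$, so the corresponding $y$ lies in $Y$. For each $a$, the integer $k=\langle a,x\rangle$ has $|k|\le PU$ and $\chi_a(k)=0$. Thus $\psi_a(k\eta)\ge h_a(k\eta)$, and $H(z)\le0$.

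Conversely, suppose that $H(z)\le\Delta$ for some $y\in Y$. Let $k_a$ attain the maximum in $\psi_a(\langle a,z\rangle)$, and put $u_a=\langle a,z\rangle-k_a\eta$. By (2) and the choice of $\rho_{a,k}$,
$$(h_a-\psi_a)(\langle a,z\rangle)\ \ge\ \frac{u_a^2}\Gamma-\theta_a|u_a|+\chi_a(k_a)\eta^2\ \ge\ \frac{u_a^2}{2\Gamma}+\chi_a(k_a)\eta^2-\frac{\Gamma\theta_a^2}2.$$
Since $\theta_a\le1/(U\Gamma^{10})=\eta/\Gamma^3$, the subtracted terms add up to at most $P\eta^2/(2\Gamma^5)\le\Delta$. Hence
$$\sum_{a\in V}\Big(\frac{u_a^2}{2\Gamma}+\chi_a(k_a)\eta^2\Big)\le\frac{2\eta^2}{\Gamma^4}.$$
It follows that $\chi_a(k_a)=0$ and $|\langle a,z/\eta\rangle-k_a|\le2\Gamma^{-3/2}$ for all $a\in V$.

The set $V_0$ contains $e^*$ and all vectors $e^*+e^{(i)}$ with $e^{(i)}\ne e^*$. So there is an $x\in\mathbb Z^D$ that differs from $z/\eta$ by at most $4\Gamma^{-3/2}$ in each coordinate. For every clause direction, $|\langle a,x\rangle-k_a|\le(4P+2)\Gamma^{-3/2}<1$. Both numbers are integers, so they are equal, and $\chi_a(\langle a,x\rangle)=0$. Thus $x$ encodes a satisfying assignment. ∎

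**Proof of Theorem 13.** By Lemma 16, the optimal cost of $T$ is at most $n\gamma'$ if the formula is satisfiable, and it exceeds $n\gamma'+n\Delta$ otherwise. The optimal cost is $O(n)$, and $\Delta\ge n^{-2}$.

Moving each input vertex by at most $\zeta$ changes the square root of the cost of any alignment by $O(\zeta\sqrt n)$. The same then holds for the square root of the optimal cost. It therefore suffices to compute all coordinates and the threshold to $O(\log n)$ binary places. We use $O(\log n)$ further places to make the sequences distinct, and we scale to integers. The construction takes time $2^{\nu/D+o(\nu)}$.

The vertices of an optimal mean are centroids of input vertices, so they have $O(\log n)$ bits, and its cost can be evaluated in near-linear time. An algorithm with running time $O(n^{D-\varepsilon})$, where we may assume $\varepsilon<1$, would thus decide $q$-SAT in time $2^{(1-\varepsilon/D)\nu+o(\nu)}$ for every $q$. This contradicts SETH. ∎

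## 4 Applications to Clustering and Averaging

The $(k,\ell,2,2)$-clustering problem of [7] asks for $k$ centers of complexity at most $\ell$ that minimize the sum of squared DTW distances from the input sequences to their nearest centers.

**Corollary 17.** *For fixed $k$, $d$, $\ell\ge2$ and $\varepsilon>0$, an optimal $(k,\ell,2,2)$-clustering in $\mathbb R^d$ can be computed in expected time $O((nm)^{kd\ell+\varepsilon})$.*

**Proof.** Try all $\ell^k$ choices for the complexities of the centers. For each input sequence, join its $k$ formulas from Lemma 6 by a $\min$-gate, where a center of complexity one needs only a leaf. Add the results and apply Theorem 7 with $D=kd\ell$. Every reported polynomial is a nonnegative convex quadratic, which we minimize in constant time. ∎

The other two applications require a rule for ties. In Appendix A.1, a warping is described by positions $t_1,\dots,t_{\ell-1}\in[2m-1]$ at which it passes from one vertex of $c$ to the next. Its cost has one summand $g_j(t_j)$ for each $j$. We call the optimal warping with the lexicographically smallest positions *canonical*.

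Add the constant $\zeta\,t\,(2m)^{\ell-j}$ to $g_j(t)$. This does not change the shape of the formula. For any finite set of points $c$ and sufficiently small $\zeta>0$, the canonical warping at each of these points becomes the unique minimal term there.

DBA alternates between computing an optimal alignment $A$ for the current sequence and replacing that sequence by the minimizer of $f_A$. It stops when the cost no longer decreases.

**Corollary 18.** *For fixed $d$, $\ell\ge2$ and $\varepsilon>0$, DBA with a mean of complexity $\ell$ and canonical warpings stops after $O((nm)^{d\ell+\varepsilon})$ iterations.*

**Proof.** Before the last iteration no alignment is repeated, since it determines the next sequence and the cost decreases strictly. All alignments of the run are essential terms of the perturbed formula, so Theorem 7 applies. ∎

**Corollary 19.** *For fixed $d$, $\ell\ge2$ and $\varepsilon>0$, the DTW balls with centers in $(\mathbb R^d)^\ell$ have VC dimension at most $(d\ell+1+\varepsilon)\log_2m+O(1)$ on the ground set $(\mathbb R^d)^{\le m}$.*

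**Proof.** Suppose that $\tau_1,\dots,\tau_n$ are shattered, and let $F_i$ be their perturbed formulas. Each subset is cut out by a ball with some center $c$ and radius $\rho$. After increasing $\rho$ slightly, no $\tau_i$ has distance exactly $\rho$ from $c$. For small $\zeta$, the $2^n$ subsets then give distinct essential terms of the formula $\sum_i\min(F_i(c),\rho^2)$, which has $d\ell+1$ variables. Theorem 7 gives $2^n=O((nm)^{d\ell+1+\varepsilon/2})$. The claim follows by taking logarithms, as $\log n=o(n)$. ∎

## 5 Conclusions

For fixed $d\ge1$ and $\ell\ge6$, an input of size $N=nm$ has $N^{d\ell\pm o(1)}$ essential alignments in the worst case. Under SETH, the same exponent governs the exact computation of a restricted 2-mean.

Our lower bounds with exponent $d\ell$ use many short sequences. When $n$ is a sufficiently large constant, we only know that the exponent of $m$ in the number of essential alignments lies between $d(\ell-1)$ and $d\ell$. We have not determined the exponents for $\ell\le5$. The hidden constants of our algorithm grow very quickly with $d$, $\ell$ and $1/\varepsilon$, and it would be interesting to reach the same exponent by simpler means. Finally, our method uses that a sum of leaves is again a polynomial of bounded degree, so it does not cover unsquared Euclidean distances.

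## A Appendix

### A.1 Missing Proofs of Section 2

**Proof of Lemma 6.** We may assume that $\tau=(x_1,\dots,x_m)$. For each $j<\ell$, a warping has exactly one step from a pair $(j,k)$ to a pair $(j+1,k')$, where $k'\in\{k,k+1\}$. Its *position* is $t_j=k+k'-1\in[2m-1]$, so $k=\lceil t_j/2\rceil$ and $k'=\lfloor t_j/2\rfloor+1$. The warpings correspond bijectively to the tuples $t_1\le\dots\le t_{\ell-1}$ in which only odd values are repeated. We call such tuples, of any length, *admissible*.

With $S_j(k)=\sum_{i\le k}\|c_j-x_i\|^2$, we have
$$f_W(c)=S_\ell(m)+\sum_{j=1}^{\ell-1}g_j(t_j),\qquad g_j(t)=S_j(\lceil t/2\rceil)-S_{j+1}(\lfloor t/2\rfloor).$$
All these quadratic polynomials can be computed in time $O(m)$ by prefix sums.

Take a balanced binary tree of intervals on $[2m-1]$. For a node $I$ and $1\le a\le b\le\ell-1$, let $F(I,a,b)$ be a $\min$-gate with the following children.

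- A leaf $\sum_{j=a}^bg_j(t)$ for each $t\in I$, where $t$ must be odd if $a<b$.
- A gate $F(J',a,i)+F(J'',i+1,b)$ for each inner node $J\subseteq I$, with left child $J'$ and right child $J''$, and each $i$ with $a\le i<b$.

The gate has no children only if $a<b$ and $I$ consists of a single even position. We omit every $+$-gate that would use such a gate.

An admissible tuple $(t_a,\dots,t_b)$ in $I$ that is not constant has a unique smallest node $J$ containing it, and a unique last index $i$ with $t_i\in J'$. Conversely, an admissible tuple in $J'$ followed by one in $J''$ is admissible. By induction on $b-a$, the terms of $F(I,a,b)$ correspond bijectively to the admissible tuples in $I$, and their polynomials are $\sum_jg_j(t_j)$.

Each recursive step decreases $b-a$, so the depth is at most $2(b-a)+1$. Since $\sum_{J\subseteq I}|J|=O(|I|\log m)$, induction also gives the size $O(|I|\log^{b-a}m)$. The required formula is $S_\ell(m)+F([2m-1],1,\ell-1)$. ∎

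**Proof of Lemma 9.** Lift the points by all monomials of degree at most $t$ to a space $\mathbb R^{E'}$ with $E'\ge2$. Membership in $X$ then depends only on the position of a lifted point relative to at most $t$ hyperplanes.

If $|G|\le1/\kappa$, use singleton classes. Otherwise put $u=\lceil\kappa|G|\rceil$. The partition theorem [20] gives, in the stated time, classes of between $u$ and $2u$ points. Each class lies in a relatively open simplex, and every hyperplane crosses $O((|G|/u)^{1-1/E'})$ of these simplices. Here a hyperplane crosses a simplex if it meets it without containing it.

The simplex of a split class is crossed by one of the $t$ hyperplanes. The split classes therefore contain $O(t\kappa^{1/E'}|G|)$ points, which is at most $\delta|G|$ for small $\kappa$. ∎

### A.2 Missing Proofs of Section 3

Throughout, $e$ is the first unit vector of $\mathbb R^d$.

**Proof of Lemma 14.** Let $J\ge\ell$ be a large constant, and put $s=J+\ell-3$ and $m_0=J+2\ell-4$. We use sequences of the form
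$$\tau=\big(0,\ \underbrace{u,u_4,\dots,u_{\ell-1}}_{\text{first block}},\ \underbrace{g,\dots,g}_{J\text{ times}},\ \underbrace{v_2,v_3,v,v_6,\dots,v_{\ell-1}}_{\text{second block}},\ 0\big).$$
Each block has $\ell-3$ vertices. We write $u_2=u_3=u$ and $v_4=v_5=v$, and consider two warpings.

- $W$ pairs $c_1$ with the first vertex, $c_j$ with $u_j$ for $1<j<\ell$, and $c_\ell$ with all remaining vertices.
- $W'$ pairs $c_\ell$ with the last vertex, $c_j$ with $v_j$ for $1<j<\ell$, and $c_1$ with all remaining vertices.

*Only $W$ and $W'$ compete.* Put $o_1=o_\ell=0$, $o_2=o_3=-1$, $o_4=o_5=1$, and $o_j=(-1)^{j+1}$ for $6\le j<\ell$. In the *ideal configuration*, $g=0$ and all of $c_j$, $u_j$ and $v_j$ equal $o_je$. There, all warpings have integer cost, and $W$ and $W'$ cost $\ell-3$.

We claim that every warping of cost at most $\ell-3$ contains $W$ or $W'$. Such a warping pairs some copy of $g$ with $c_1$ or $c_\ell$, since otherwise it costs at least $J$. Suppose that it pairs a copy with $c_1$. Then the whole first block is paired with $c_1$, which already costs $\ell-3$. All later pairs must have cost zero. So the rest of the warping matches the maximal runs of equal vertices of $c$, in order, with those of the part of $\tau$ after the first block.

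For two matched runs, the warping contains the pair of their first vertices and the pair of their last vertices. If one of the runs is a single vertex, it contains all pairs between them. This forces every pair of $W'$. If a copy of $g$ is paired with $c_\ell$, the same argument, read backwards, forces $W$.

Now move every vertex of $c$ and $\tau$ by at most $2/J$. A warping has at most $J+3\ell$ pairs, so the square root of its cost changes by at most $(4/J)\sqrt{J+3\ell}$. Fix $J$ so that this is less than $(\sqrt{\ell-2}-\sqrt{\ell-3})/2$. Then every optimal warping still contains $W$ or $W'$. Additional pairs cannot lower the cost, so
$$\operatorname{dtw}(c,\tau)^2=\min\big(f_W(c),f_{W'}(c)\big).\tag{3}$$

*Prescribing the difference.* Let $\Sigma_1$ and $\Sigma_2$ be the sums of the vertices of the two blocks. Expanding the squares gives
$$f_{W'}(c)-f_W(c)=s\big(\|c_1\|^2-\|c_\ell\|^2\big)+2\sum_{j=1}^\ell\langle b_j,c_j\rangle+b_0,$$
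where
$$b_1=-\Sigma_1-Jg,\quad b_\ell=\Sigma_2+Jg,\quad b_j=u_j-v_j\ \ (1<j<\ell),\quad b_0=\|v\|^2-\|u\|^2.$$
Note that $\sum_{j=1}^\ell b_j=u-v$.

Conversely, let $b_0,\dots,b_\ell$ be given with $\beta=\sum_{j=1}^\ell b_j\ne0$. We realize these values by setting
$$u=\frac\beta2-\frac{b_0\beta}{2\|\beta\|^2},\quad v=u-\beta,\quad v_j=u-b_j\ \ (j=2,3),\quad u_j=v+b_j\ \ (j=4,5),$$
$$v_j=o_je,\quad u_j=o_je+b_j\ \ (6\le j<\ell),\qquad g=-\frac{b_1+\Sigma_1}J.$$
The equations for $b_0,\dots,b_{\ell-1}$ are immediate, and the one for $b_\ell$ follows from $u-v=\beta$.

Define $c^0_1=e/s$, $c^0_\ell=-e/s$, and $c^0_j=(o_j+(-1)^j/J)\,e$ for $1<j<\ell$. Let $\xi>0$ be the smallest distance between consecutive vertices of $c^0$. Given $\alpha$, let $\tau_\alpha$ be the sequence, constructed as above, for which
$$(f_{W'}-f_W)(c^0+y)=sQ(y)+\alpha(y).$$

For $\alpha=0$ this means $b_1=b_\ell=-e$, while $b_0$ and all other $b_j$ vanish. Then $\beta=-2e$, all $u_j$ and $v_j$ are ideal, and $g=-\frac1J\sum_{6\le j<\ell}o_je$ has norm at most $1/J$. By continuity, there is a positive $\delta\le\min(1/J,\xi/8)$ such that $\tau_\alpha$ is defined, and each of its vertices is within $2/J$ of its ideal position, whenever the coefficients of $\alpha$ lie in $[-\delta,\delta]$. Thus (3) applies to $c=c^0+y$ for $\|y\|\le\delta$.

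Finally, $\min(f_W,f_{W'})=\frac12(f_W+f_{W'})-\frac12|f_{W'}-f_W|$. In $W$, the vertex $c_\ell$ occurs in $s+1$ pairs and every other vertex of $c$ in one. In $W'$ the same holds with $c_1$ in place of $c_\ell$. So the quadratic part of $\frac12(f_W+f_{W'})(c^0+y)$ is $\|y\|^2+\frac s2Q^+(y)$. We let $\gamma_\alpha$ be the affine remainder. ∎

**Proof of Lemma 15.** Let $\langle w,y\rangle$ be the linear part of $\sum_i\gamma_{\alpha_i}(y)$, and put $\bar y=w/(2(n-M))$. Then $\|\bar y\|=O(M/n)$, which is at most $\delta$ if $n/M$ is large enough. We add $n-M$ copies of $\bar c=c^0+\bar y$.

Consecutive vertices of $\bar c$ are at distance at least $\xi-2\delta\ge3\xi/4$. Consider a warping between $\bar c$ and a sequence $c$ with $|c|\le\ell$. Unless $|c|=\ell$ and the warping is the diagonal, it pairs some vertex of $c$ with two consecutive vertices of $\bar c$. It then costs at least $\frac12(3\xi/4)^2>\xi^2/4$.

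For $c=c^0+y$ with $\|y\|\le\delta$, the diagonal costs $\|y-\bar y\|^2\le4\delta^2<\xi^2/4$, so it is optimal. The copies of $\bar c$ contribute $(n-M)\|y\|^2-\langle w,y\rangle$ plus a constant. Together with Lemma 14, this gives the stated formula.

We have $\operatorname{cost}(T,\bar c)=O(M)$. An optimal mean $c$ therefore satisfies $\operatorname{dtw}(c,\bar c)^2=O(M/n)$, which is less than $\xi^2/4$ if $n/M$ is large enough. Its optimal warping to $\bar c$ is thus the diagonal. Hence $|c|=\ell$ and $\|c-c^0\|\le\|c-\bar c\|+\|\bar y\|=O(\sqrt{M/n})$. ∎

**Proof of Theorem 12.** For the first claim, let $\Gamma\ge1/\delta$ be a constant and use the coordinates $z=y+s\Gamma Q(y)e^*$. The ball $\|y\|\le\delta$ corresponds to a neighborhood of $z=0$. Take the $D$ linearly independent directions $e^*$ and $e^*+e^{(i)}$, where $e^{(i)}\ne e^*$. Distribute $n$ distinct thresholds $t$ from a sufficiently small interval around zero evenly among these directions $a$. Form the sequences $\tau_\alpha$ with $\alpha(y)=(\langle a,y\rangle-t)/\Gamma$.

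The sign of $\langle a,z\rangle-t$ decides which of $W$ and $W'$ is cheaper. The $n$ hyperplanes $\langle a,z\rangle=t$ form a grid, so $\Omega(n^D)$ sign patterns occur on open subsets of the neighborhood. In each of these subsets, choose a point for which no vertex of $c$ equals an input vertex. A warping that properly contains $W$ or $W'$ is then strictly more expensive. Each sign pattern therefore gives a different essential alignment.

For the second claim, take $d$ lines parallel to $e$ through affinely independent points of $e^\perp$. Distribute the $n$ sequences evenly among these lines. Each sequence visits $e,2e,\dots,\ell e$ in this order. Between $je$ and $(j+1)e$, it visits $\lfloor(m-\ell)/(\ell-1)\rfloor$ points of its line whose first coordinates increase and are very close to $j+\frac12$. We choose all these intermediate points distinct.

Let $c$ be close to $(e,2e,\dots,\ell e)$, and suppose that no input vertex lies on the bisector of any two consecutive vertices $c_j$ and $c_{j+1}$. Pairing each input vertex with its nearest vertex of $c$ is then a warping, and so it is the unique optimal one.

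The $\ell-1$ bisectors can be prescribed independently near their original positions: put $c_1=e$ and obtain $c_{j+1}$ by reflecting $c_j$ in the $j$-th prescribed hyperplane. Each hyperplane can in turn be specified by its $d$ intersection points with the lines. For each of these $d(\ell-1)$ points there are $\Omega(nm)$ positions relative to the input vertices, and different choices give different alignments. ∎
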